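# A sharp high-dimensional threshold between contraction of approximate value iteration and convergence of linear Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value iteration (AVI) and linear Q-learning solve the same projected Bellman equation. We ask how strongly AVI must contract, in the infinity norm on parameters, to guarantee that Q-learning converges under i.i.d. sampling from a fixed distribution. Suppose there are $p$ features whose Gram matrix has condition number at most $\kappa$, and put $\delta=(\kappa-1)/(\kappa+1)$. For every fixed $\kappa>1$ and all sufficiently large $p$, the critical modulus is exactly $2/(1+\delta\sqrt p)$. With no bound on the condition number, it is $2/(1+\sqrt p)$ for every $p$. In the remaining cases we determine its reciprocal up to an additive $1/2$. For finite $\kappa$, no joint spectral radius certificate reaches the exact threshold, and our proof shows instead that the mean flow contracts areas. For $p\ge3$, the divergent examples can be chosen so that the temporal difference matrix of every policy is Hurwitz.

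## 1 Introduction

With linear function approximation, the Bellman optimality equation is replaced by the projected Bellman equation (PBE). AVI approaches the PBE by repeated least-squares fits, and linear Q-learning by stochastic updates. The mean direction of Q-learning is the AVI step multiplied by the feature Gram matrix. Nonetheless, either algorithm can converge while the other fails.

Lim and Lee (2025) compared the two algorithms through sufficient conditions. For Q-learning they used a strictly negatively row dominating diagonal (SNRDD). For AVI they gave two infinity-norm contraction conditions, one on value functions and one on parameters. They exhibited a failure of Q-learning under the first. In their Section 3.3, they left open whether the algorithms can be separated under the second.¹

We answer this question quantitatively. Let $c<1$ be the contraction modulus of AVI on parameters. The contributions are the following.

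1. **Convergence below the threshold (Theorem 3.1).**
   - Q-learning converges if $c(1+\sqrt p)<2$ or if $c(2+\delta\sqrt p)<2$.
   - Our main result is that, for finite $\kappa$, the condition $c(1+\delta\sqrt p)<2$ suffices once $c$ is below a constant depending only on an upper bound for $\kappa$.
2. **Divergence above the threshold (Theorem 4.1).**
   - If $c(1+\delta\sqrt p)>2$, there is a two-action instance satisfying both AVI conditions with modulus $c$ on which Q-learning diverges with positive probability from an open set of initial points.
   - For $p\ge3$, the instance can also have a Hurwitz temporal difference (TD) matrix for every stochastic policy.
3. **A limit on norm-based proofs (Proposition 3.5).** For finite $\kappa$ with $\delta\sqrt p>1$, there are instances with $c<2/(1+\delta\sqrt p)$ whose Q-learning matrices have joint spectral radius above one for every step-size.

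**Related Works:** Infinity-norm contraction of fitted value iteration goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Baird (1995) showed that off-policy TD-learning can diverge, and our extremal system shares the star-shaped transitions of his example. Wu et al. (2025) described TD-learning and fitted iteration as two preconditionings of one linear system, and showed that neither convergence implies the other. Achiam et al. (2019) gave a diagonal dominance condition on the feature kernel. These works do not give a threshold on the AVI modulus.

Lee and Lim (2026) proved convergence of linear Q-learning when the joint spectral radius of its mean update matrices is below one. This amounts to contraction in some norm, and it covers SNRDD. Their example in which only AVI converges relies on a large constant step-size. Lee (2026) transferred stability of AVI to Q-learning with sufficiently slow target updates. In contrast, we treat the unmodified algorithm with diminishing step-sizes, and our convergence result includes instances that fail the joint spectral radius test.

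Several of our tools are classical. The Lyapunov function for the first case of Theorem 3.1 is that of Arrow and McManus (1958). The second case is a small-gain argument in the spirit of Zames (1966). Deriving global stability from contraction of areas is due to Hartman and Olech (1962); see also Li and Muldowney (1996). It is also known that Hurwitz Jacobians do not imply global stability (Barabanov, 1988; Cima et al., 1997). The main new step here is the sharp area estimate in Proposition 3.3.

¹ The two conditions are their (6) and (7). Their Example 13.2 cites (7), but their Sections 3.3 and 5 attribute that example to (6).

## 2 Preliminaries

### 2.1 Markov decision process and linear function approximation

An *instance* consists of a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, a distribution $d>0$ on state-action pairs, and features $\phi(s,a)\in\mathbb R^p$ that span $\mathbb R^p$. Let $P$ be the transition matrix, $R$ the expected reward vector, $D=\operatorname{diag}(d)$, and $\Phi$ the matrix with rows $\phi(s,a)^\top$. For a policy $\pi$, define $\Pi_\pi$ by $(\Pi_\pi Q)(s)=\sum_a\pi(a\mid s)Q(s,a)$, and set
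$$\Sigma=\Phi^\top D\Phi,\qquad M_\pi=\gamma\Sigma^{-1}\Phi^\top DP\Pi_\pi\Phi,\qquad T_\pi=\Sigma(M_\pi-I).$$
Thus $T_\pi$ is the mean update matrix of TD-learning with target policy $\pi$. We write $\pi_\theta$ for the greedy policy of $\Phi\theta$ under a fixed tie-breaking rule.

### 2.2 AVI and linear Q-learning

AVI iterates the continuous piecewise affine map
$$G(\theta)=\Sigma^{-1}\Phi^\top DR+M_{\pi_\theta}\theta,$$
and the PBE is $G(\theta)=\theta$. Linear Q-learning draws independent transitions $(s_k,a_k,r_k,s_k')$ with $(s_k,a_k)\sim d$ and updates
$$\theta_{k+1}=\theta_k+\alpha_k\phi(s_k,a_k)\Big(r_k+\gamma\max_a\phi(s_k',a)^\top\theta_k-\phi(s_k,a_k)^\top\theta_k\Big).\tag{1}$$
Step-sizes are always deterministic, with $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The ordinary differential equation (ODE) associated with (1) is
$$\dot\theta=F(\theta):=\Sigma\,(G(\theta)-\theta).\tag{2}$$

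For a modulus $c<1$, the two conditions of Lim and Lee (2025) are
$$\|M_\pi\|_\infty\le c,\tag{3}$$
$$\gamma\|\Phi\Sigma^{-1}\Phi^\top DP\Pi_\pi\|_\infty\le c.\tag{4}$$
We say that an instance *has AVI modulus $c$* if (3) holds with $\pi=\pi_\theta$ for almost every $\theta$. Then $G$ is $c$-Lipschitz in the infinity norm, so the PBE has a unique solution $\theta^*$. We say that *Q-learning converges* if $\theta_k\to\theta^*$ almost surely for every initial point and every step-size sequence.

Throughout, $\kappa\in[1,\infty]$ is an upper bound on $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. We put $\delta=(\kappa-1)/(\kappa+1)$, with $\delta=1$ if $\kappa=\infty$.

**Definition 2.1.** The threshold $c^*(p,\kappa)$ is the supremum of those $c\in[0,1)$ for which Q-learning converges on every instance with $p$ features, condition number at most $\kappa$, and AVI modulus $c$.

## 3 Convergence of Q-learning under the AVI condition

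This section states the sufficient conditions, describes the argument behind the sharp one, and explains why norm contraction cannot replace that argument.

### 3.1 Sufficient conditions on the modulus

**Theorem 3.1.** *For each finite $\bar\kappa\ge 1$ there is a constant $c_0(\bar\kappa)>0$, independent of $p$, with the following property. On an instance with $p$ features, condition number at most $\kappa$, and AVI modulus $c$, Q-learning converges in each of these cases:*

1. *$c(1+\sqrt p)<2$.*
2. *$c(2+\delta\sqrt p)<2$.*
3. *$c(1+\delta\sqrt p)<2$, $\kappa\le\bar\kappa$, and $c\le c_0(\bar\kappa)$.*

The proof is given in Appendix C.2. None of the cases requires $\Sigma$ or $T_\pi$ to be diagonally dominant.

### 3.2 Contraction of areas

For a matrix $x$ with two columns, let $\operatorname{area}(x)=\det(x^\top x)^{1/2}$.

**Definition 3.2.** A bounded set $\mathcal J\subset\mathbb R^{p\times p}$ *contracts area* if there are $K,\mu>0$ such that
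$$\operatorname{area}(x(t))\le Ke^{-\mu t}\operatorname{area}(x(0))$$
for every measurable $J(t)\in\mathcal J$ and every $p\times2$ solution of $\dot x=J(t)x$.

**Proposition 3.3.** *For each finite $\bar\kappa\ge1$ there is $c_0(\bar\kappa)\in(0,1)$ with the following property. Let $\Sigma\succ0$ have condition number at most $\kappa\le\bar\kappa$. If $c\le c_0(\bar\kappa)$ and $c(1+\delta\sqrt p)<2$, then $\{\Sigma(M-I):\|M\|_\infty\le c\}$ contracts area.*

The proof, in Appendix C.3, rewrites each coordinate as a damped oscillator. A plane of solutions that nearly keeps its area for one period must be concentrated on a single oscillator. For such a plane the feedback can be estimated without loss, and the area decays at a rate proportional to $2-c(1+\delta\sqrt p)$.

To pass from areas to trajectories, we use a piecewise affine version of the criterion of Hartman and Olech (1962). It is proved in Appendix B.

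**Lemma 3.4.** *Let $\mathcal J$ be a compact convex set of Hurwitz matrices that contracts area. Let $F$ be continuous and piecewise affine with finitely many polyhedral pieces. If $F(0)=0$ and $\nabla F\in\mathcal J$ almost everywhere, then the origin is globally asymptotically stable for $\dot x=F(x)$.*

### 3.3 Discussion on SNRDD and the joint spectral radius

**Proposition 3.5.** *Let $\kappa<\infty$ and $\delta\sqrt p>1$. For every $c<2/(1+\delta\sqrt p)$ sufficiently close to this bound, there is an instance with $p$ features, condition number $\kappa$, and AVI modulus $c$ for which the following holds. The matrices $I+\alpha T_\pi$, where $\pi$ ranges over the policies that are greedy on an open set, have joint spectral radius greater than one for every $\alpha>0$.*

The proof is given in Appendix D.3. For fixed $\kappa$ and large $p$, Q-learning converges on these instances by Theorem 3.1. Neither SNRDD nor the certificate of Lee and Lim (2026) applies to them.

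## 4 Divergence of Q-learning and the exact threshold

We begin with a small example that displays the extremal structure.

**Example.** Take one action and ten states, all of which move to state 1. Let $p=9$, $\phi(i)=e_i$ for $i\le9$, $\phi(10)=(4,1,\dots,1)^\top/12$, and $d=(1,\dots,1,12)/21$. Then $M_\pi=\gamma\mathbf 1e_1^\top$, and both (3) and (4) hold with $c=\gamma$. The matrix $21\Sigma=I+12\phi(10)\phi(10)^\top$ has condition number 3. On the invariant plane spanned by $e_1$ and $\mathbf 1$, the trace of $21T_\pi$ is $5\gamma-4$. Hence (2) is unstable when $\gamma>4/5=2/(1+\delta\sqrt p)$.

In this example policy evaluation is already unstable. The next theorem shows that the maximum over actions can cause divergence at the same threshold even when every policy evaluation is stable.

**Theorem 4.1.** *Let $\kappa<\infty$, $\gamma\in(0,1)$, and $2/(1+\delta\sqrt p)<c<1$. There is a two-action instance with $p$ features, discount factor $\gamma$, and condition number $\kappa$ such that:*

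1. *Conditions (3) and (4) hold for every stochastic policy.*
2. *For every reward function and every step-size sequence, there is a nonempty open set of initial points from which $\|\theta_k\|_\infty\to\infty$ with positive probability.*
3. *If $p\ge3$, then $T_\pi$ is Hurwitz for every stochastic policy $\pi$.*

The proof is given in Appendix D.5. Together, the two theorems locate the threshold.

**Corollary 4.2.**

1. *For all $p$ and $\kappa$,*
$$\frac{1+\delta\sqrt p}{2}\le\frac1{c^*(p,\kappa)}\le\frac{2+\delta\sqrt p}{2}.$$
2. *For all $p$, $c^*(p,\infty)=2/(1+\sqrt p)$.*
3. *If $\kappa\le\bar\kappa<\infty$ and $\delta\sqrt p\ge2/c_0(\bar\kappa)$, then*
$$c^*(p,\kappa)=\frac{2}{1+\delta\sqrt p}.$$

*Proof.* Theorem 4.1 and the trivial bound $c^*\le1$ give $c^*\le2/(1+\delta\sqrt p)$ for finite $\kappa$. Since $c^*$ is nonincreasing in $\kappa$, the bound extends to $\kappa=\infty$. The three lower bounds on $c^*$ are cases 2, 1 and 3 of Theorem 3.1, respectively. ∎

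**Remark 4.3.** Nearly whitened features do not prevent divergence. For any fixed modulus $c\in(0,1)$, Theorem 4.1 applies with $\kappa=1+O(1/(c\sqrt p))$ as $p\to\infty$.

**Remark 4.4.** Proposition 3.13(2) of Lim and Lee (2025) derives SNRDD from (3). Its proof assumes that $\Sigma$ is diagonal, although its statement omits this assumption. Theorem 4.1 shows that the assumption cannot be dropped.

## 5 Conclusion

We determined the AVI modulus that guarantees convergence of linear Q-learning. The answer is exact for unrestricted conditioning, and for each fixed condition number $\kappa>1$ in sufficiently high dimension. We did not compute $c_0(\bar\kappa)$ or show that it can be chosen independently of $\bar\kappa$. For finite $\kappa$ and small $\delta\sqrt p$, the exact threshold remains open. Our examples also choose $d$ freely, and the threshold may differ if $d$ must be the stationary distribution of a behavior policy.

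## A Notations and organization

**Notations:** $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, or their Frobenius versions for matrices. $X_j$ is row $j$ of $X$, and $|X|_{\max}=\max_j|X_j|$. $\|\cdot\|_2$ is the spectral norm, and $\mathbf 1$ is the all-ones vector. We abbreviate
$$q=\delta\sqrt p,\qquad\lambda_\pm=1\pm\delta,\qquad\omega=\sqrt{1-\delta^2}.$$
The constant $K$ may change from line to line. Differential inequalities hold almost everywhere.

**Organization:** Appendix B proves Lemma 3.4. Appendix C proves the convergence results, and Appendix D constructs the examples.

## B From areas to global stability: proof of Lemma 3.4

**Local stability.** Near the origin, $F$ agrees with a positively homogeneous piecewise linear map $F_0$ with pieces $J_1,\dots,J_m\in\mathcal J$. Let $\dot x=F_0(x)$ and $|x(0)|=1$. The sets $\{t:\dot x=J_lx\}$ cover the time axis. A locally Lipschitz function has zero derivative almost everywhere on its zero set, so $\ddot x=J_l\dot x$ almost everywhere on the $l$-th set. Thus $x$ and $\dot x$ solve the same linear equation, and $\operatorname{area}(x,\dot x)\le Ke^{-\mu t}$.

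No matrix in $\mathcal J$ has a nonnegative real eigenvalue. By compactness there is $\varepsilon>0$ such that, for all $J\in\mathcal J$,
$$\operatorname{area}(x,Jx)\le\varepsilon|x|^2\quad\Longrightarrow\quad\langle x,Jx\rangle\le-\varepsilon|x|^2.$$
At times when the hypothesis fails, $|x|^2\le Ke^{-\mu t}$. Hence $\frac d{dt}|x|^2\le-2\varepsilon|x|^2+Ke^{-\mu t}$ at all times, and $F_0$ is exponentially stable. So the origin is locally asymptotically stable for $F$. Its basin $U$ is open and contains a ball $\{|x|<4\rho\}$.

**The basin is closed.** Let $x_0\in\overline U$ with $|x_0|\ge4\rho$. By mollifying $F$ and subtracting constants, we obtain smooth maps $F_n\to F$ uniformly, with $F_n(0)=0$ and $\nabla F_n\in\mathcal J$. For each $x$, we have $F_n(x)=Jx$ for some $J\in\mathcal J$. Therefore $|x|/K\le|F_n(x)|\le K|x|$. All constants below are independent of $n$.

Consider an $F_n$-trajectory $x(t)$ that starts within $\rho$ of $x_0$. Let $f=F_n(x)$, and let $v$ be the derivative of $x(t)$ with respect to its initial point in a unit direction. Both solve the variational equation with $J=\nabla F_n(x)$, so $\operatorname{area}(v,f)\le Ke^{-\mu t}$. Write $v=\sigma f+v^\perp$ with $v^\perp\perp f$. Then
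$$|v^\perp|=\frac{\operatorname{area}(v,f)}{|f|},\qquad\dot\sigma=\frac{\langle(J+J^\top)f,v^\perp\rangle}{|f|^2}.$$
Until $|x|$ first reaches $\rho$, both quantities are $O(e^{-\mu t})$. So $\sigma$ is bounded, and $|v|\le K_1|x|$ up to that time, for a constant $K_1$.

Choose $x_1\in U$ with $|x_1-x_0|\le\min\{\rho,(\log2)/K_1\}$. There is a time $T$ at which the $F_n$-trajectory of $x_1$ has norm below $\rho$ for all large $n$. Let $t_n\le T$ be the first time that some $F_n$-trajectory from the segment $[x_0,x_1]$ reaches norm $\rho$. Along this segment, $\log|x(t_n)|$ is $K_1$-Lipschitz in the initial point. The trajectory of $x_0$ therefore has norm at most $2\rho$ at time $t_n$.

The flows converge uniformly on $[0,T]$, so the $F$-trajectory of $x_0$ enters $\{|x|\le2\rho\}\subset U$. Thus $U$ is open, closed and nonempty, and $U=\mathbb R^p$. ∎

## C Proofs of the convergence results

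### C.1 An oscillator representation

Let $\kappa<\infty$. After rescaling time, we may assume $\Sigma=I+\delta E$ with $E$ symmetric and $\|E\|_2\le1$. Put $H=(I-E^2)^{1/2}$. Consider
$$\dot x=\Sigma(u-x)\tag{5}$$
with a locally bounded measurable input $u$. Define $y^\pm$ by $\dot y^\pm=\lambda_\pm(u-y^\pm)$ and $y^\pm(0)=0$. Set
$$\xi=\Sigma^{-1}x,\qquad w=\delta^2H\xi,\qquad g=\delta Eu+Hw,$$
$$\zeta=x-\frac{y^++y^-}2,\qquad\eta=\omega\Big(\xi-\frac{y^+}{2\lambda_+}-\frac{y^-}{2\lambda_-}\Big).$$
Since $\omega^2\xi+Hw=(I-\delta E)x$, equation (5) gives
$$\dot x=\omega^2\xi-2x+u+g,\qquad\dot\xi=u-x.\tag{6}$$
Using $\lambda_++\lambda_-=2$ and $\lambda_+\lambda_-=\omega^2$, we also obtain
$$\dot\zeta=\omega\eta-2\zeta+g,\qquad\dot\eta=-\omega\zeta,\qquad\dot w=-w+\delta g',\tag{7}$$
where $g'=\delta Hu-Ew$.

The matrices $E$ and $H$ commute, and $E^2+H^2=I$. Hence $|g|^2+|g'|^2=\delta^2|u|^2+|w|^2$. Combining this with $2\delta\langle w,g'\rangle\le\delta^2|w|^2+|g'|^2$ yields
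$$2\langle w,\dot w\rangle\le\delta^2|u|^2-|g|^2-\omega^2|w|^2.\tag{8}$$

Stack $h=(\zeta,\eta,w/\sqrt2)$. Then (7) reads $\dot h=L_0h+L_1u$, where $\|L_0\|_2$ is bounded by an absolute constant and $\|L_1\|_2\le\delta$. By (7) and (8),
$$\langle h,L_0h+L_1u\rangle\le\frac{\delta^2}4|u|^2-|\zeta|^2-\frac14|g-2\zeta|^2-\frac{\omega^2}4|w|^2.\tag{9}$$
This is an algebraic inequality, valid for all $h\in\mathbb R^{3p}$ and $u\in\mathbb R^p$.

### C.2 Proof of Theorem 3.1

We use the theorem of Borkar and Meyn (2000). It gives almost sure convergence to $\theta^*$ under the following conditions:

- $F$ is Lipschitz, and $\theta^*$ is globally asymptotically stable for $F$.
- The origin is globally asymptotically stable for $F_\infty(\theta)=\lim_{t\to\infty}F(t\theta)/t$.
- The noise is a martingale difference sequence with conditional second moment at most $K(1+|\theta_k|^2)$.

The Lipschitz and noise conditions are immediate from (1). Moreover, $F_\infty$ is the field (2) of the same instance with zero reward. It therefore suffices to prove global asymptotic stability of (2) for arbitrary rewards. Set $x=\theta-\theta^*$ and $u=G(\theta)-G(\theta^*)$. Then (5) holds with $\|u\|_\infty\le c\|x\|_\infty$.

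**Case 1.** The symmetric part of $\mathbf 1e_i^\top$ has largest eigenvalue $(1+\sqrt p)/2$. Applying this to the vector of absolute values of $x$ gives $\|x\|_1\|x\|_\infty\le\frac{1+\sqrt p}2|x|^2$. Hence
$$\frac d{dt}\frac{x^\top\Sigma^{-1}x}2=\langle x,u\rangle-|x|^2\le-\Big(1-\frac{c(1+\sqrt p)}2\Big)|x|^2,$$
which proves exponential stability.

**Case 2.** If $\kappa=\infty$, Case 1 applies. Otherwise, let $X^2=\int_0^t\|x\|_\infty^2$. Each $y^\pm$ is the convolution of $u$ with a probability density, so $\int_0^t\|y^\pm\|_\infty^2\le c^2X^2$. Integrating (9) gives
$$\int_0^t|\zeta|^2\le\frac{|h(0)|^2}2+\frac{c^2q^2}4X^2.$$
Since $x=\zeta+(y^++y^-)/2$, we obtain $X\le(c+cq/2)X+K|x(0)|$. As $c+cq/2<1$, this gives $\int_0^\infty|x|^2\le K|x(0)|^2$. Together with $|\dot x|\le K|x|$, it follows that $\sup_t|x(t)|\le K|x(0)|$ and $x(t)\to0$.

**Case 3.** The compact convex set $\mathcal J=\{\Sigma(M-I):\|M\|_\infty\le c\}$ contracts area by Proposition 3.3. Its elements are nonsingular because $c<1$. They have no nonzero imaginary eigenvalues, because area would be preserved on the corresponding invariant plane. Since $\mathcal J$ is connected and contains $-\Sigma$, all its elements are Hurwitz. Now apply Lemma 3.4 to $F(\theta^*+\cdot)$. ∎

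### C.3 Proof of Proposition 3.3

We may assume $c>0$. Let $x$ be a $p\times2$ solution of (5) of rank two, with $u=M(t)x$ and $\|M(t)\|_\infty\le c$. Apply Appendix C.1 to both columns, and let $y$ stack $y^+$ and $y^-$. Put
$$\varepsilon=c^{1/2},\qquad\beta=c^{1/4},\qquad\tau=2\pi/\omega.$$
In this proof, $K$ and $O(\cdot)$ depend only on $\bar\kappa$. The notation $o(1)$ refers to $c\to0$, uniformly in everything except $\bar\kappa$. We take $c$ small in terms of $\bar\kappa$ finitely many times, and this defines $c_0$. Since $cq<2$,
$$\tfrac\delta2|u|\le\tfrac{cq}2|x|_{\max}\le|x|_{\max}.\tag{10}$$

For two-column matrices $X$ and $Y$, let $[X,Y]$ be the matrix with entries $\det(X_j,Y_k)$. Define
$$A=\operatorname{area}(h)=\frac{|[h,h]|}{\sqrt2},\qquad B=\max_j|[h,y_j]|,\qquad C=\max_{j,k}|[y_j,y_k]|,$$
$$N=\max\{A,\ B/\varepsilon,\ C/\varepsilon^2\}.$$
Because $x=\zeta+(y^++y^-)/2$, the area of $x$ is at most $N$ times a constant depending on $p$. In particular, $N>0$. Also $N(0)=A(0)\le K\operatorname{area}(x(0))$. So it suffices to prove that $N$ decays exponentially, uniformly in $M(\cdot)$.

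Right multiplication of all variables by a constant invertible $2\times2$ matrix preserves the equations. It multiplies $A,B,C,N$ by a common factor. We call this a change of basis, and call a basis *normalized at $t$* if $h(t)^\top h(t)=I$.

**Step 1: $N$ decays whenever $N>A$.** Each row of $u$ is a combination of rows of $x$ with total absolute weight at most $c$. Also, $|[h,\zeta_l]|\le A$ for every $l$. Hence
$$|[h,u_j]|\le c(A+B)\le2cN,\qquad|[u_j,y_k]|\le c\big(|[\zeta,y_k]|+C\big)\le2c\varepsilon N.\tag{11}$$
The function $N$ is a maximum of finitely many locally Lipschitz functions. At almost every time, its derivative equals that of any function attaining the maximum.

If $N=|[y_j,y_k]|/\varepsilon^2$, then (11) and the equation for $y$ give $\dot N\le(-2\lambda_-+8\varepsilon)N$.

Suppose instead that $N=|v|/\varepsilon$ with $v=[h,y_j]$. Write $\dot y_j=\lambda(u_l-y_j)$ with $\lambda\in\{\lambda_-,\lambda_+\}$. Then
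$$\dot v=L_0v+L_1[u,y_j]-\lambda v+\lambda[h,u_l].$$
Let $z=|[\zeta,y_j]|\le|v|$. We have $C\le\varepsilon|v|$, and (11) gives $\frac\delta2|[u,y_j]|\le z+C$. Applying (9) to the pair $(v,[u,y_j])$ yields
$$\langle v,L_0v+L_1[u,y_j]\rangle\le(z+C)^2-z^2\le3\varepsilon|v|^2.$$
Since $\lambda|[h,u_l]|\le4\varepsilon|v|$, we get $\dot N\le(-\lambda_-+7\varepsilon)N$. For small $c$, both cases give
$$\dot N\le-\tfrac12\lambda_-N\quad\text{on }\{N>A\}.\tag{12}$$

**Step 2: $A$ grows slowly.** Suppose $A\ge N/2$ at time $t$, and use a basis normalized at $t$. Then $|y|_{\max}=B\le2\varepsilon$ and $|\zeta|_{\max}\le1$. By (9) and (10),
$$\frac d{dt}\log A=\langle h,\dot h\rangle\le8\varepsilon-\Delta,\tag{13}$$
where
$$\Delta=\min_i\sum_{j\ne i}|\zeta_j|^2+\frac14|g-2\zeta|^2+\frac{\omega^2}4|w|^2\ge0.$$
In this basis we also have $|\dot h|\le K$. Therefore, in every basis,
$$|\dot he|\le K|he|\quad\text{for all }e\in\mathbb R^2,\text{ whenever }A\ge N/2.\tag{14}$$
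By (12) and (13), $\dot N\le8\varepsilon N$ at almost every time. Finally, (11) gives $|[\dot h,h]|\le KA+2cqN$. So $|\dot A|\le KN$ holds without any assumption on $A$.

**Step 3: slow decay forces concentration on one coordinate.** Divide time into windows $[n\tau,(n+1)\tau]$. Call a window *slow* if $N((n+1)\tau)\ge e^{-\beta}N(n\tau)$. We claim that every slow window has an index $i$ with the following property:

> (∗) At every time in the window, $A\ge N/2$. In a basis normalized at that time, the rows of $h$ other than $\zeta_i$ and $\eta_i$ have total norm $o(1)$.

The function $\log N-8\varepsilon t$ is nonincreasing, and it drops by $O(\beta)$ over a slow window. So $N$ varies there by a factor $1+O(\beta)$. By (12), the part of the window where $N>A$ has measure $O(\beta)$. Every time in the window is thus within $O(\beta)$ of a time in it at which $N=A$. Since $|\dot A|\le KN$, we get $A=(1+O(\beta))N$ throughout. Integrating (13) over the window now gives $\int\Delta=O(\beta)$.

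Fix a basis normalized at the left endpoint. By (14), the singular values of $h$ stay in $[1/K,K]$ on the window. Hence $\int\Delta=O(\beta)$ also holds when $\Delta$ is computed in this fixed basis.

The function $w$ is $K$-Lipschitz by (14), and $\int|w|^2=O(\beta)$. Therefore $\sup|w|=O(\beta^{1/3})$. Next, let $(\zeta^0,\eta^0)$ solve
$$\dot\zeta^0=\omega\eta^0,\qquad\dot\eta^0=-\omega\zeta^0,$$
with the same value as $(\zeta,\eta)$ at the left endpoint. By (7), the two pairs differ by at most $\int|g-2\zeta|=O(\beta^{1/2})$. Since $|\zeta^0|^2\le2$, it follows that
$$\int\sum_{j\ne k}|\zeta_j^0|^2|\zeta_k^0|^2\le4\int\min_i\sum_{j\ne i}|\zeta_j^0|^2=O(\beta).$$

The numbers $m_j=|\zeta_j^0|^2+|\eta_j^0|^2$ are constant in time, and their sum is $m=2-o(1)$. The nonnegative function $|\zeta_j^0|^2$ equals $m_j/2$ plus a sinusoid of frequency $2\omega$, whose amplitude is therefore at most $m_j/2$. So the average of $|\zeta_j^0|^2|\zeta_k^0|^2$ over the window is at least $m_jm_k/8$. If $i$ maximizes $m_i$, then
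$$m\sum_{j\ne i}m_j\le m^2-\sum_jm_j^2=\sum_{j\ne k}m_jm_k=O(\beta).$$
Thus the rows other than $\zeta_i,\eta_i$ have total norm $O(\beta^{1/3})$ throughout the window. Passing to a normalized basis changes this by a bounded factor, which proves (∗).

Since $|h|^2=2$ in a normalized basis, at most one index satisfies (∗) at a given time. Adjacent slow windows therefore have the same index.

**Step 4: the sharp estimate on a slow window.** Let $\nu=\omega/\sqrt{1-c}$. Form $\tilde h$ from $h$ by replacing the rows $\zeta_i,\eta_i$ with $x_i,\nu\xi_i$, and the block $w/\sqrt2$ with $w/\sqrt{2-c}$. In a normalized basis, $|y|_{\max}\le2\varepsilon$ gives $|\tilde h-h|=O(\varepsilon)$. Hence
$$\tilde A:=\operatorname{area}(\tilde h)=(1+O(\varepsilon))A.\tag{15}$$

At a given time, choose the basis so that $\tilde h^\top\tilde h=I$. By (∗), the $2\times2$ matrix with rows $x_i,\nu\xi_i$ is orthogonal up to $o(1)$, and $\max_{j\ne i}|x_j|=o(1)$. In particular, $|x|_{\max}=|x_i|=1+o(1)$. The row vector $b=x_i+\nu^2\xi_i$ satisfies
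$$\langle b,x_i\rangle=1+o(1),\qquad\max_{j\ne i}|\langle b,x_j\rangle|=o(1).$$
It follows that $\langle b,u_i\rangle\le c\langle b,x_i\rangle$. In other words, $f=u_i-cx_i$ satisfies $\langle b,f\rangle\le0$.

By (6),
$$\dot x_i=\omega^2\xi_i-(2-c)x_i+f+g_i,\qquad\dot\xi_i=-(1-c)x_i+f.$$
Use these equations for row $i$, (7) for the other rows, and (8) for $w$. This gives
$$\begin{aligned}2\langle\tilde h,\dot{\tilde h}\rangle\le{}&-2(2-c)|x_i|^2+2\langle x_i,g_i\rangle+2\langle b,f\rangle\\&+\sum_{j\ne i}\big(-4|\zeta_j|^2+2\langle\zeta_j,g_j\rangle\big)+\frac{\delta^2|u|^2-|g|^2}{2-c}.\end{aligned}$$
Apply $2\langle z,g_j\rangle-|g_j|^2/(2-c)\le(2-c)|z|^2$ to every row. The rows $j\ne i$ then contribute at most zero. Using (10) and $cq<2-c$, we obtain
$$2\langle\tilde h,\dot{\tilde h}\rangle\le\Big(-(2-c)+\frac{c^2q^2}{2-c}\Big)|x_i|^2\le-(2-c-cq)|x_i|^2.$$
As $|x_i|^2\ge1/2$ for small $c$,
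$$\frac d{dt}\log\tilde A\le-\frac{2-c-cq}4.\tag{16}$$
None of the smallness requirements on $c$ involves the margin $2-c-cq$.

**Step 5: combining the windows.** Let $\mu_1=\min\{\lambda_-/2,(2-c-cq)/4\}>0$. Consider a run $[t_1,t_2]$ of consecutive slow windows. Let $t'$ be the last time in it at which $N=A$; such a time exists by Step 3. Apply (15) and (16) on $[t_1,t']$, and (12) on $(t',t_2]$. Since $\varepsilon=\beta^2$, for small $c$ we get
$$N(t_2)\le(1+O(\varepsilon))e^{-\mu_1(t_2-t_1)}N(t_1)\le e^{\beta/2}e^{-\mu_1(t_2-t_1)}N(t_1).$$
Suppose $k$ of the first $n$ windows are not slow. The others form at most $k+1$ runs, so
$$\frac{N(n\tau)}{N(0)}\le\exp\Big(\frac{\beta(k+1)}2-\beta k-\mu_1\tau(n-k)\Big)\le e^{\beta/2}e^{-n\min\{\beta/2,\,\mu_1\tau\}}.$$
Inside a window, $N$ grows by at most a factor $e^{8\varepsilon\tau}$. This proves uniform exponential decay. ∎

## D MDP examples

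### D.1 Realizing a prescribed AVI map

**Lemma D.1.** *Let $\Sigma\succ0$ and $\gamma\in(0,1)$. Let*
$$G(\theta)=M\theta+\sum_{j=1}^mb_j|\ell_j^\top\theta|,\qquad\|\ell_j\|_1=1,$$
*and suppose that the $p\times(p+m)$ matrix $W=(M,b_1,\dots,b_m)$ satisfies $\|W\|_\infty\le c$. Then there is a two-action instance with discount factor $\gamma$ and $|\phi(s,a)|\le1/2$ such that:*

- *its Gram matrix is a positive multiple of $\Sigma$, and its AVI map for zero reward is $G$;*
- *its matrices $M_\pi$ are exactly $M+\sum_jk_jb_j\ell_j^\top$ with $k\in[-1,1]^m$;*
- *(3) and (4) hold for every policy.*

*Proof.* We first use unnormalized state weights, split equally between the actions. Let $L$ be large. The states are as follows.

- An absorbing sink has zero features and weight 1.
- For each $l\le p+m$, source $l$ has weight 1 and feature $\Sigma We_l/(\gamma L)$ for both actions. It moves to target $l$.
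- Each target has weight $L^{-3}$ and moves to the sink. For $l\le p$, both actions at target $l$ have feature $Le_l$. The two actions at target $p+j$ have features $\pm L\ell_j$.
- There are $p$ fillers of weight 1, which move to the sink. Their features do not depend on the action.
- Each target and each filler has a twin with the same weight and negated features. The twin also moves to the sink.

Sources, targets and the twins of targets contribute $O(1/L)$ to the Gram matrix. For large $L$, we can therefore choose filler features, bounded independently of $L$, that make the Gram matrix exactly $\Sigma$.

Now consider $\gamma\Sigma^{-1}\Phi^\top DP$. Its column at target $l$ is $We_l/L$. Its column at the sink vanishes because the twins cancel, and no other state has an incoming transition. This gives the formulas for $G$ and $M_\pi$. For large $L$ we have $\|\Phi\|_\infty=L$, so (3) and (4) follow by submultiplicativity.

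Finally, normalize the weights and shrink all features by a common factor. This changes neither $G$ nor the matrices in (3) and (4). ∎

The positive factor on $\Sigma$ only rescales time, and we omit it below.

### D.2 The critical linear system

Assume $\kappa<\infty$ and $q>1$, and let $c_1=2/(1+q)<1$. Let $v$ be the unit vector along $e_1+\mathbf 1/\sqrt p$. Define
$$E=2vv^\top-I,\qquad\Sigma=I+\delta E,\qquad J_c=\Sigma(c\mathbf 1e_1^\top-I).$$
The matrix $E$ exchanges $e_1$ and $\mathbf 1/\sqrt p$, and $\Sigma$ has condition number $\kappa$. The plane $\mathcal W=\operatorname{span}\{e_1,\mathbf 1\}$ is invariant under $J_c$, with
$$\operatorname{tr}(J_c|_{\mathcal W})=c(1+q)-2,\qquad\det(J_c|_{\mathcal W})=\omega^2(1-c).\tag{17}$$
On $\mathcal W^\perp$ we have $J_c=-\lambda_-I$. At $c=c_1$, the eigenvalues on $\mathcal W$ are $\pm\mathrm i\omega_1$, where $\omega_1=\omega\sqrt{1-c_1}$.

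### D.3 Proof of Proposition 3.5

Apply Lemma D.1 with this $\Sigma$ and
$$G(\theta)=c\big(\mathbf 1-\tfrac12e_1\big)e_1^\top\theta+\tfrac c2e_1|e_1^\top\theta|.$$
On the open half-spaces $\pm e_1^\top\theta>0$, the TD matrices are $T_+=J_c$ and $T_-=J_c-c\Sigma e_1e_1^\top$. Both preserve $\mathcal W$.

First let $c=c_1$ and $\nu^2=\omega^2/(1-c)$. The functions $x_1$ and $\xi_1=(\Sigma^{-1}x)_1$ are coordinates on $\mathcal W$. Under $T_+$,
$$\dot x_1=\omega^2\xi_1,\qquad\dot\xi_1=-(1-c)x_1.$$
This is a rotation that preserves $Q=x_1^2+\nu^2\xi_1^2$. Under $T_-$,
$$\dot Q=-2cx_1\big(\Sigma_{11}x_1+\nu^2\xi_1\big),$$
which is positive at some point of $\mathcal W$.

From that point, follow $T_-$ for a short time $t_1$. Then follow $T_+$ for a time $t_2$, until the initial ray is reached. Since $Q$ has increased, $e^{t_2T_+}e^{t_1T_-}$ has spectral radius greater than one. By continuity, this remains true for $c$ slightly below $c_1$.

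The joint spectral radius is the infimum, over norms, of the largest induced norm (Rota and Strang, 1960). Suppose it were at most one for $\{I+\alpha T_\pm\}$. Then for every $\varepsilon>0$, some norm would satisfy $\|I+\alpha T_\pm\|\le1+\varepsilon$, and hence
$$\|e^{tT_\pm}\|=e^{-t/\alpha}\big\|e^{(t/\alpha)(I+\alpha T_\pm)}\big\|\le e^{\varepsilon t/\alpha}.$$
Letting $\varepsilon\to0$ contradicts the previous paragraph. ∎

### D.4 From an expanding cone to divergence of the iterates

**Lemma D.2.** *Consider an instance with $|\phi(s,a)|\le1/2$, and let $\varphi_t$ be the flow of (2) for zero reward. Let $\mathcal K$ be a closed cone with nonempty interior, and let $V$ be a seminorm that is positive on $\mathcal K\setminus\{0\}$. Suppose that, for some $T>0$,*
$$\varphi_T(x)\in\operatorname{int}\mathcal K\quad\text{and}\quad V(\varphi_T(x))>V(x)\qquad\text{for all }x\in\mathcal K\setminus\{0\}.\tag{18}$$
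*Then statement 2 of Theorem 4.1 holds.*

*Proof.* By compactness and homogeneity, $V$ is comparable to $|\cdot|$ on $\mathcal K$. For the same reason, there is $\varepsilon>0$ such that
$$x\in\mathcal K,\quad|x'-\varphi_T(x)|\le\varepsilon|x|\quad\Longrightarrow\quad x'\in\mathcal K,\quad V(x')\ge(1+\varepsilon)V(x).$$

Starting at an index $n$, split the iterations into blocks. Each block ends as soon as its step-sizes sum to at least $T$. Consider a block that starts at $x$ with $|x|\ge1$ and ends at $x'$, and let $S$ be the sum of its squared step-sizes.

Since $|\theta_{k+1}-\theta_k|\le K\alpha_k(1+|\theta_k|)$, all iterates in the block are $O(|x|)$. Each update has the form
$$\theta_{k+1}=\theta_k+\alpha_k\big(F_\infty(\theta_k)+\Phi^\top DR+m_k\big),$$
where the martingale differences $m_k$ are $O(|x|)$. The discrete Grönwall inequality gives
$$|x'-\varphi_T(x)|\le K\Big(1+|x|S+|x|\max_k\alpha_k+\max_l\Big|\sum_{k\le l}\alpha_km_k\Big|\Big),$$
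with all indices restricted to the block. We have $S\le T+1$ and $\max_k\alpha_k\le\sqrt S$. By Doob's inequality, the conditional mean square of the left side is at most $K(1+|x|^2S)$. So the error exceeds $\varepsilon|x|$ with conditional probability at most $K(|x|^{-2}+S)$.

Suppose $\theta_n\in\mathcal K$ and $V(\theta_n)$ is large. Until the first block with such an error, the block endpoints remain in $\mathcal K$ and $V$ grows geometrically. Summing over blocks,
$$\Pr\big(|\theta_k|\to\infty\mid\theta_n\big)\ge1-K\Big(V(\theta_n)^{-2}+\sum_{k\ge n}\alpha_k^2\Big).$$
For large $n$, this is at least $1/2$ on a nonempty open set of values of $\theta_n$.

Fix a sample path of length $n$ with positive probability. Along it, each update (1) is the identity plus a map with Lipschitz constant at most $1/2$. So $\theta_0\mapsto\theta_n$ is a homeomorphism of $\mathbb R^p$. The preimage of the open set above is the required set of initial points. ∎

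### D.5 Proof of Theorem 4.1

The hypothesis implies $q>1$, so $p\ge2$. We use the matrices of Appendix D.2.

If $p=2$, apply Lemma D.1 to $G(\theta)=c\mathbf 1e_1^\top\theta$. By (17), both eigenvalues of $J_c$ have positive real part. Thus (18) holds with $\mathcal K=\mathbb R^2$, $V=|\cdot|$ and $T$ large.

Now let $p\ge3$, and consider the system
$$\begin{aligned}\dot z_1&=z_2-\varepsilon_3z_1,\\\dot z_2&=-z_1+\varepsilon_1|z_1+z_3|-\varepsilon_3z_2,\\\dot z_3&=-\mu z_3+\varepsilon_2|z_2+\mu z_1|-\varepsilon_3z_3,\\\dot z_j&=-(\mu+\varepsilon_3)z_j\qquad(j\ge4).\end{aligned}\tag{19}$$
By Appendix D.2, there are linear coordinates $z$ in which $\dot\theta=J_{c_1}\theta/\omega_1$ is (19) with $\mu=\mu_0:=\lambda_-/\omega_1$ and all $\varepsilon_j=0$. Fix these coordinates, and let $F$ be $\omega_1$ times the field (19).

The map $G(\theta)=\theta+\Sigma^{-1}F(\theta)$ has the form in Lemma D.1. As $\mu\to\mu_0$ and $\varepsilon_j\to0$, its matrix $W$ tends to $(c_1\mathbf 1e_1^\top,0,0)$. Since $c_1<c$, Lemma D.1 gives statement 1 for all parameters near these limits. It remains to choose such parameters, with $\varepsilon_3>0$, so that statements 2 and 3 hold.

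**Every policy is stable.** The matrix $T_\pi/\omega_1$ is obtained from (19) by replacing the two absolute values with $k_1(z_1+z_3)$ and $k_2(z_2+\mu z_1)$, where $k_1,k_2\in[-1,1]$.

First set $\varepsilon_3=0$. The functions $z_3-\varepsilon_2k_2z_1$ and $z_j$ for $j\ge4$ then decay exactly as $e^{-\mu t}$. On the plane where they all vanish,
$$\ddot z_1=-\big(1-\varepsilon_1k_1(1+\varepsilon_2k_2)\big)z_1.$$
For small $\varepsilon_1,\varepsilon_2$, the eigenvalues are therefore $-\mu$ and one imaginary pair. Any $\varepsilon_3>0$ shifts all of them into the open left half-plane. This proves statement 3.

**Choice of $\mu$ and $\varepsilon_2$.** Let $l(t)=\cos t+\mu\sin t$, and let $\chi$ be the $\pi$-periodic solution of $\dot\chi+\mu\chi=|l|$. We compute $I(\mu)=\int_0^\pi\chi(t)\cos t\,dt$. The function
$$\psi(t)=\frac1{1+\mu^2}\Big(\mu\cos t-\sin t+\frac{2\mu e^{\mu t}}{e^{\mu\pi}-1}\Big)$$
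satisfies $\mu\psi-\dot\psi=\cos t$ and $\psi(0)=\psi(\pi)$. Integration by parts gives $I(\mu)=\int_0^\pi\psi|l|$. The same calculation with $\sin t$ in place of $\chi$ gives $\int_0^\pi\psi l=0$.

On $[0,\pi]$, the function $l$ is negative exactly when $t>\pi-\vartheta$, where $\vartheta=\arctan(1/\mu)$. Therefore
$$I(\mu)=-2\int_{\pi-\vartheta}^\pi\psi l=\frac1{1+\mu^2}\Big(\frac{4\mu e^{-\mu\vartheta}\sin\vartheta}{1-e^{-\mu\pi}}-1\Big).$$
This function is analytic on $(0,\infty)$ and tends to $4/\pi-1\ne0$ as $\mu\to0$. Its zeros are thus isolated, and we can fix $\mu$ near $\mu_0$ with $I(\mu)\ne0$. By dominated convergence,
$$I_1:=\int_0^{2\pi}\cos t\,|\sin t+\varepsilon_2\chi(t)|\,dt=2\varepsilon_2I(\mu)+o(\varepsilon_2).$$
Fix a small $\varepsilon_2>0$ with $I_1\ne0$.

**An expanding cone.** Write $(z_1,z_2)=V\cdot(\sin\sigma,\cos\sigma)$ with $V\ge0$, and let
$$\mathcal K=\Big\{z:\ |z_3-\varepsilon_2V\chi(\sigma)|+\sum_{j\ge4}|z_j|\le\frac{|I_1|}{4\pi}V\Big\}.$$
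When $\varepsilon_1=\varepsilon_3=0$, the quantity $V$ is constant and $\dot\sigma=1$. The left side of the inequality defining $\mathcal K$ decays as $e^{-\mu t}$. So the flow at time $2\pi$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$. By compactness and homogeneity, this persists for small $\varepsilon_1$.

Keep $\varepsilon_3=0$, and start in $\mathcal K$ with $V=1$. On $[0,2\pi]$ the trajectory is within $O(|\varepsilon_1|)$ of the trajectory for $\varepsilon_1=0$, uniformly in the starting point. Hence
$$\frac{V(2\pi)^2-1}2=\varepsilon_1\int_0^{2\pi}z_2|z_1+z_3|\,dt=\varepsilon_1(I_1+e)+O(\varepsilon_1^2),$$
where $|e|\le|I_1|/2$ by the definition of $\mathcal K$. Choose $\varepsilon_1$ small and of the same sign as $I_1$. Then $V$ increases by a factor uniformly greater than one.

Finally, by positive homogeneity, $\varepsilon_3$ multiplies the flow by $e^{-\varepsilon_3t}$. So (18) still holds for small $\varepsilon_3>0$, and Lemma D.2 gives statement 2. ∎
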